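# Differentially Private Subtotals Give Risk-Limiting Audits Nearly Linear in the Inverse Margin: CLIMB

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ballot-level comparison audit of a contest with margin $v$ examines on the order of $1/v$ cards, but it relies on cast vote records, which can compromise anonymity. Ballot polling needs no such records, but examines on the order of $1/v^2$ cards. This paper determines the cost of privacy in a two-candidate contest to within a squared logarithm.

The voting system publishes exact totals and a single report that is $\varepsilon$-differentially private, $\varepsilon\le 1$, with respect to two voters exchanging votes. A new audit, CLIMB, limits the risk to $\alpha\le 1/2$ whatever the system publishes, without cryptography. If the report is honest and the tabulation error rate is at most a small multiple of $v/\log(2/v)$, then with probability 90% CLIMB examines $O\big(\log(1/\alpha)\log^2(2/v)/(\varepsilon v)\big)$ cards. It extends to any finite set of bounded SHANGRLA assertions.

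Conversely, in large two-candidate elections, every audit based on any such report needs $\Omega\big(\log(1/\alpha)/(v(v+\varepsilon))\big)$ cards. If the order of examination is fixed in advance and $v\ll\varepsilon\ll 1$, a further factor, the square root of a logarithm, is unavoidable. The constants in the upper bound are not yet practical.

**Keywords:** risk-limiting audits, ballot secrecy, differential privacy, lower bounds

## 1 Introduction

A *risk-limiting audit* (RLA) examines paper ballot cards until it either confirms the reported outcome or has counted every card. If the outcome is wrong, the chance of confirming it is at most the *risk limit* $\alpha$. SHANGRLA [17] expresses the correctness of many kinds of contests through assertions about averages, and tests them by ballot polling or by comparison with cast vote records (CVRs).

**The trouble with CVRs.** Comparison is far cheaper than polling in close contests. But observers can verify a comparison audit only if the voting system commits to its records before the sample is drawn, and publishing the records can reveal votes. Some jurisdictions redact CVRs for that reason [17, §3.4]. Exact subtotals can also reveal votes [14].

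**Existing remedies.** SOBA [3] and VAULT [4] replace CVRs with cryptographic commitments. Either the secrecy or the integrity of a commitment then rests on a computational assumption, and someone must keep the openings. ONEAudit [18] works from exact batch subtotals. Adaptive comparison audits [11] produce CVRs only for selected batches. Neither protects a voter from an observer who knows the other votes in her batch. Kuriwaki, Lewis, and Morse [14] discuss differential privacy for election returns, and there is work on voting rules that randomize the outcome, for instance [13]. Here the outcome and the totals stay exact.

**Related ideas.** Checking a claimed sum with few queries is also studied under the name *proofs of proximity*. Rothblum, Vadhan, and Wigderson [16] split subtotals recursively in an interactive protocol. Gur and Rothblum [12] use one message of exact subtotals and sample at several scales; see also [1]. Those protocols are not differentially private. We know of no earlier non-cryptographic audit that beats the $1/v^2$ rate using a differentially private report, and no earlier lower bound for such audits.

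**What's new here.** CLIMB (Checking Laplace-Infused Multiscale Batches) uses noisy subtotals of nested batches. That report is the binary tree mechanism of [5, 8]. The new ingredient is a way to audit it when the "noise" may have been chosen to conceal a wrong outcome. The auditors draw a batch, count it, and move to the enclosing batch for as long as they keep finding a discrepancy. Honest noise rarely sustains a long climb, while a wrong outcome forces enough climbs to reach the top.

Together with a lower bound, this nearly settles the trade-off. Consider a two-candidate contest with no invalid votes or tabulation errors, with $v\le 1/2$, $0\le\varepsilon\le 1$, and $\alpha\le 1/2$. When the number of cards is large, the smallest achievable workload $q^*$ (a 90th percentile, defined in Section 2) satisfies

$$
\frac{\ln(1/\alpha)}{3\,v(v+\varepsilon)}\;\le\; q^*\;\le\; C\,\log^2(2/v)\,\frac{\ln(1/\alpha)}{v(v+\varepsilon)} \tag{1}
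$$

for an absolute constant $C$. Perfect privacy forces the polling rate. Any fixed $\varepsilon>0$ allows the comparison rate, up to logarithms.

## 2 Keeping Secrets

There are $N$ cards, each retrievable by its position, and the paper trail is trustworthy. Card $i$ shows $b_i$, and the voting system reads it as $c_i$.

As in [17], an *assorter* $A_k$ assigns each card a value in $[0,u_k]$. Assertion $k$ says that the mean $\bar A_k^b$ over the paper cards exceeds $1/2$. We are given $K$ assertions that together imply the reported outcome. Their reported margins are $v_k=2\bar A_k^c-1\in(0,2u_k)$. For instance, if Alice reportedly beat Bob, one assorter suffices: it gives 1 to a vote for Alice, 0 to a vote for Bob, and $1/2$ to anything else.

Before the audit, the system publishes an *export* $Y$, a randomized function of $c=(c_1,\dots,c_N)$. The export includes the assertions and their exact margins, which we assume do not depend on the order of the cards. The system takes no further part.

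The export is *$(\varepsilon,\delta)$-private* if

$$
\Pr\{Y(c)\in E\}\le e^{\varepsilon}\Pr\{Y(c')\in E\}+\delta
$$

for every event $E$ and every $c'$ obtained by exchanging two entries of $c$. If $\delta=0$ it is *$\varepsilon$-private*. This is differential privacy [7] applied to the usual vote-swapping notion of ballot secrecy [6]. It protects two voters against an observer who knows which cards are theirs, knows every other vote, and has unlimited computing power.

An audit sees $Y$, rolls dice, and examines cards one at a time, choosing each in light of everything seen so far. It has risk limit $\alpha$ if, for *every* published export and every set of cards for which the reported outcome is wrong, it confirms with probability at most $\alpha$.

The *workload* is at most $q$ if, when the export is generated honestly, the audit ends after examining at most $q$ cards with probability at least $0.9$. That probability is over the export and the dice. Throughout, $\alpha\le 1/2$ and $\lambda\equiv\ln(1/\alpha)$.

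## 3 Auditing Noisy Subtotals

Suppose the system adds noise of constant size to each of Alice's batch subtotals. An outcome-changing error could be spread evenly, and then it rises above the noise only in batches of about $1/v$ cards. Or it could be packed into a fraction $v$ of the batches, and then about $1/v$ batches must be sampled to find it. Counting $1/v$ batches of $1/v$ cards is no better than polling. CLIMB counts a few large batches and many small ones.

### 3.1 The export

Rescale the assorters and sum their upper bounds:

$$
a_k\equiv \frac{2A_k}{v_k},\qquad \Gamma\equiv\sum_{k=1}^K\frac{2u_k}{v_k}>1 .
$$

For one assertion, $\Gamma\lambda$ is roughly the sample size of an error-free ballot-level comparison audit. The reported total of $a_k$ is $N(1+v_k)/v_k$. If assertion $k$ is false, the true total is at most $N/v_k$, so the total is overstated by at least $N$.

For $0<\varepsilon\le 1$, put

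$$
L\equiv\lceil\log_2\Gamma\rceil+14,\quad s\equiv\frac{2L\Gamma}{\varepsilon},\quad h\equiv 4s\ln(11K),\quad \ell\equiv\lfloor h/\Gamma\rfloor,\quad n\equiv 2^{L-1}\ell .
$$

Then $2^{12}h\le n\le 2^{14}h$. If $N<n$, publish nothing more and count every card. Otherwise let $R\equiv\lceil N/n\rceil$, and pad the list to length $Rn$ with empty positions, on which every $a_k$ is 0. Note that

$$
Rn\le 2N,\qquad hR\le N/2048. \tag{2}
$$

Divide the positions into $R$ *root* batches of size $n$. Halve each batch repeatedly, down to *leaves* of size $\ell$. This gives $R$ binary trees of batches, each with $L$ levels.

For every batch $I$ and every $k$, the system adds to $\sum_{i\in I}a_k(c_i)$ an independent Laplace variable with density $e^{-|y|/s}/(2s)$. For each $k$, it then shifts the root values by a common amount so that they sum to the reported total. It publishes the results, $z_k(I)$.

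**Proposition 1:** This export is $\varepsilon$-private.

**Proof:** An exchange of two cards leaves the totals and parameters unchanged. At each level it alters the subtotals of at most two batches, each by at most $\Gamma$ in $\ell_1$ norm. The joint density of the noisy subtotals therefore changes by a factor of at most $e^{2L\Gamma/s}=e^{\varepsilon}$. The shift depends only on those noisy subtotals and the totals. ∎

Let $\xi_k(I)\equiv z_k(I)-\sum_{i\in I}a_k(c_i)$. Noise at different levels is independent. Each $\xi_k(I)$ is a combination of independent Laplace variables with coefficients $d_j$ satisfying $\sum d_j^2\le 1$. Hence

$$
\mathbb E\,e^{\pm\xi_k(I)/(2s)}=\prod_j(1-d_j^2/4)^{-1}\le 4/3. \tag{3}
$$

### 3.2 Nowhere to hide

Now let the $z_k(I)$ be arbitrary real numbers. The auditors check that the root values sum to the reported totals, and count every card if they do not. Define the *overstatement* and the *inconsistency* of a batch by

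$$
\omega_k(I)\equiv z_k(I)-\sum_{i\in I}a_k(b_i),\qquad e_k(I)\equiv z_k(I)-\sum_{I'\text{ a child of }I}z_k(I').
$$

For a leaf, $e_k(I)=z_k(I)$. Give each batch the weight

$$
w(I)\equiv h+\max\{0,e_1(I),\dots,e_K(I)\},
$$

which anyone can compute from the export.

A batch is *discrepant* if $\omega_k(I)>h$ for some $k$. It is *flagged* if it and all its ancestors are discrepant. Let $W$ be the total weight of all batches and $F$ the total weight of the flagged batches.

**Proposition 2:** If some assertion is false, then $F\ge N/2$.

**Proof:** Fix $k$. We claim that whenever all strict ancestors of $I$ are discrepant,

$$
\omega_k(I)\le h+\sum_{I'\subseteq I,\ I'\text{ flagged}}w(I'). \tag{4}
$$

Use induction from the leaves. If $I$ is not discrepant, (4) is immediate. Otherwise $I$ is flagged. If it is a leaf, nonnegativity of the assorter gives $\omega_k(I)\le z_k(I)\le w(I)$. If it has children $I'$ and $I''$, the induction hypothesis applies to both, and

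$$
\omega_k(I)=e_k(I)+\omega_k(I')+\omega_k(I'').
$$

Since $e_k(I)\le w(I)-h$, this proves (4).

If assertion $k$ is false, its root overstatements sum to at least $N$. Summing (4) over the roots gives $N\le hR+F$. Now use (2). ∎

### 3.3 The audit

One *check* goes as follows.

1. Draw a batch with probability $w(I)/W$, independently of earlier draws.
2. Count the batch by hand. If it is not discrepant, the check *passes*.
3. If it is a discrepant root, the check *fails*. If it is discrepant and has a parent, repeat step 2 for the parent.

A check fails exactly when the batch drawn is flagged. The weights play the role of error bounds in probability-proportional-to-error-bound sampling [2].

Let $p\equiv N/(2W)$. The leaves alone have weight at least $hN/\ell\ge N$, so $p\le 1/2$. If an assertion is false, each check fails with probability at least $p$. Equivalently, the quantity $1\{\text{pass}\}/(2-2p)$ has mean at most $1/2$. Thus all $K$ assertions reduce to one half-average null, of the same form as the mismatch assertion of [10].

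Start a product at 1. Multiply it by $1+p/2$ after each pass and by $1/2$ after each failure. Confirm the outcome if the product reaches $1/\alpha$. If that has not happened after $m\equiv\lceil5\lambda/p\rceil$ checks, count every card.

**Theorem 1:** Let $0<\varepsilon\le 1$. The honest CLIMB export is $\varepsilon$-private, and the audit has risk limit $\alpha$ whatever is published. If the fraction of cards with $c_i\ne b_i$ is at most $\min_k(v_k/u_k)/(24000L)$, the workload is at most

$$
C\,\frac{\Gamma\lambda}{\varepsilon}\,\log^2(2\Gamma)\,\log(2K),
$$

where $C$ is an absolute constant.

**Proof:** Privacy is Proposition 1. If an assertion is false, each factor in the product has expectation at most $(1-p)(1+p/2)+p/2\le 1$. The product is then a nonnegative supermartingale starting at 1, so it reaches $1/\alpha$ with probability at most $\alpha$.

The stated workload is of order $\lambda hL$. If $N<n$, a full count is within that bound, so assume $N\ge n$.

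*Noise.* Call $I$ *noisy* if $\xi_k(I)>h/2$ for some $k$. By (3), this has probability at most $\frac43Ke^{-h/(4s)}\le 1/8$.

If $I$ is not a leaf, $e_k(I)$ is a signed sum of three independent noise terms. So

$$
\mathbb E\,e^{(w(I)-h)/(2s)}\le 1+(4/3)^3K\le 4K. \tag{5}
$$

A leaf has subtotals at most $\ell\Gamma\le h$, so it satisfies (5) with $w(I)-2h$ in place of $w(I)-h$. In both cases Jensen's inequality gives $\mathbb E\,w(I)\le 3h$. Also, $w(I)$ is independent of the noise at the strict ancestors of $I$.

*Tabulation errors.* Give each misread card mass $\max_k 2u_k/v_k$. The total mass is at most $N/(12000L)$. Call a batch *heavy* if its mass exceeds $h/2$, and *light* otherwise. A discrepant light batch must be noisy. Counting level by level, the number $H$ of heavy batches satisfies $hH\le N/6000$.

The light batches form at most $R+2H$ complete subtrees, since the top of each is a root or a child of a heavy batch. Say that $I$ *escapes* if it is heavy, or if it is light and every batch from $I$ up to the top of its light subtree is discrepant. Every flagged batch escapes.

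A batch $j$ levels below the top of its light subtree escapes only if its $j$ nearest strict ancestors are noisy. That has probability at most $8^{-j}$, independently of its weight. Therefore

$$
\mathbb E\sum_{I\text{ escapes}}w(I)\le 3h\Big[H+(R+2H)\sum_{j\ge0}2^j8^{-j}\Big]=h(4R+11H)\le \frac N{256}. \tag{6}
$$

*Confirmation.* Since $\lambda/p\ge 1$, we have $m\le 6\lambda/p=12\lambda W/N$. Imagine performing all $m$ checks. Given the export, the expected number of failures is $mF/W\le 12\lambda F/N$. By (6) and Markov's inequality, more than $\lambda$ checks fail with probability at most $12/256<0.05$.

Suppose at most $\lambda$ fail. Because $\ln(1+p/2)\ge 0.44p$, the final product is at least

$$
(1+p/2)^m\,2.5^{-\lambda}\ge e^{2.2\lambda-0.92\lambda}\ge 1/\alpha,
$$

so the audit confirms.

*Cards examined.* The batches counted in a check are nested, so its cost is at most the size of the last one. If $I$ escapes, that is at most $n$. Otherwise the check stays in a light subtree, and it reaches the $j$th ancestor only if the first $j-1$ ancestors are noisy. Its cost is then bounded by a variable independent of $w(I)$ with expectation at most

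$$
|I|\Big(1+\sum_{j\ge1}2^j8^{1-j}\Big)\le 4|I|.
$$

Since $\sum_I|I|=LRn\le 2LN$,

$$
\mathbb E\sum_I w(I)\,\mathrm{cost}(I)\le 24hLN+nN/256\le 29hLN .
$$

The $m$ checks therefore cost at most $348\lambda hL$ cards in expectation. They cost more than twenty times that with probability at most $0.05$. ∎

### 3.4 Variations

The workload proof uses little about the export: inequality (3), independence of the noise across levels and between siblings, and the bounds $a_k\le\Gamma\le s$. It does not use independence across assertions. That leaves room for several variations.

**Many candidates.** In a vote-for-one plurality contest with smallest margin $v$, add Laplace noise of scale $4L/\varepsilon$ to each candidate's count in each batch, and compute the $z_k(I)$ from those counts. An exchange alters at most four counts per level, so this is $\varepsilon$-private. The proof applies with $\Gamma=2/v$ and $s=3L\Gamma/\varepsilon$. The number of candidates then enters the workload only through its logarithm.

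**Many contests.** For $\varepsilon<1$ and $0<\delta<1$, take $\Gamma=(\sum_k(2u_k/v_k)^2)^{1/2}$. Use normal noise with standard deviation $s=2\Gamma\sqrt{L\ln(2/\delta)}/\varepsilon$. An exchange moves the vector of subtotals by at most $\sqrt{2L}\,\Gamma$ in Euclidean norm. Normal noise with standard deviation greater than that sensitivity times $\sqrt{2\ln(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-privacy [9, Theorem A.1]. For $K$ assertions with equal margins and bounds, the workload then grows like $\sqrt K$ instead of $K$, apart from logarithms.

**A pull list fixed in advance.** Call an audit *fixed-order* if the export and the dice determine the order in which it examines cards. When it stops may still depend on the votes.

To make CLIMB fixed-order, take $h=4s\ln(11K4^L)$ and let a check fail whenever the batch drawn is discrepant, without climbing. Every flagged batch still fails, so the risk limit holds. A batch is now noisy with probability at most $4^{-L}/8$. The exponential tail bound from (5) gives $\mathbb E\,w(I)^2\le 9h^2$. There are fewer than $2^LR$ batches, so by the Cauchy–Schwarz inequality the expected weight of the discrepant ones is at most $h(2R+3H)$. This replaces (6). The workload is again $O(\lambda hL)$, which for two candidates is $O(\lambda\log^3(2/v)/(\varepsilon v))$.

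**Zombies.** If a card cannot be found, give it the value 0 for every assorter, as in [17]. That can only enlarge the set of flagged batches, so the risk limit is preserved.

## 4 The Price of Discretion

The lower bounds apply to every private export, however it is computed. Consider Alice and Bob with no invalid votes, coded $x_i=+1$ for Alice and $x_i=-1$ for Bob. Fix $\varepsilon$, $\alpha$, and a rational margin $0<v\le 1/2$. Let $N\to\infty$ through values for which that margin is possible.

Suppose the workload is at most $q$ for every correctly tabulated election with margin $v$. Then it is at most $q$ when $x$ is uniformly distributed subject to $\sum_i x_i=vN$. Call this the *honest experiment*. We will keep its export $Y$ and replace the paper by a list $x'$ on which Alice loses.

**Lemma 1:** Suppose the export is $\varepsilon$-private. Fix a set $U$ of cards, and condition on $Y$ and the votes outside $U$. If $U$ contains $n_+>0$ votes for Alice and $n_->0$ for Bob, then for each $i\in U$ the conditional odds that $x_i=+1$ are within a factor $e^{\varepsilon}$ of $n_+/n_-$.

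**Proof:** By Bayes' rule, two arrangements that differ by an exchange within $U$ have conditional probabilities within a factor $e^\varepsilon$. So, conditionally, for $j\in U\setminus\{i\}$,

$$
\Pr\{x_i=1,\,x_j=-1\}\le e^\varepsilon\Pr\{x_i=-1,\,x_j=1\}.
$$

Summing over $j$ gives $n_-\Pr\{x_i=1\}\le e^{\varepsilon}n_+\Pr\{x_i=-1\}$. The reverse bound is symmetric. ∎

### 4.1 Every audit pays

**Theorem 2:** Let $0\le\varepsilon\le 1$, and suppose the export is $(\varepsilon,\delta)$-private with $\delta=o(1/N)$. For all sufficiently large $N$, every audit with risk limit $\alpha$ has

$$
q\ge\frac{\lambda}{3v(v+\varepsilon)} .
$$

**Proof:** We may assume $q$ stays bounded as $N$ grows. First take $\delta=0$.

Put $\theta\equiv v+\varepsilon$ and $\tau\equiv v/(v+0.42\theta)$. Form a set $T$ by including each card independently with probability $\tau$. Obtain $x'$ by replacing the votes in $T$ with independent votes whose log odds for Alice are $-\theta$. The mean of $x'$ converges in probability to

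$$
(1-\tau)v-\tau\tanh(\theta/2)=\tau\,[\,0.42\theta-\tanh(\theta/2)\,],
$$

which is negative because $0<\theta\le 3/2$. So the audit confirms on $(Y,x')$ with probability at most $\alpha+o(1)$.

Stop both experiments after $q$ cards. Condition on $Y$, the dice, $T$, and the votes outside $T$; these have the same joint distribution in both experiments. We bound the Kullback–Leibler divergence of the honest experiment from the altered one by the chain rule. Examining a card outside $T$ contributes nothing.

With probability $1-o(1)$, the set $T$ has order $N$ cards and its vote ratio is $(1+v)/(1-v)+o(1)$. Removing $q$ cards does not change that. Apply Lemma 1 to the unexamined part of $T$, and use $\ln\frac{1+v}{1-v}\le 2.2v$. The log odds for a new card in $T$ differ between the experiments by at most $2\varepsilon+3.2v+o(1)$.

Two Bernoulli distributions whose log odds differ by $\Delta$ have divergence at most $\Delta^2/8$. On the exceptional event, each card contributes a bounded amount. In the honest experiment $T$ is independent of the audit, so the expected number of examined cards in $T$ is at most $\tau q$. The total divergence is therefore at most

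$$
\tfrac12\,\tau q\,(\varepsilon+1.6v)^2+o(1)\le 1.2\,q\,v(v+\varepsilon)+o(1).
$$

Here we used $(\varepsilon+1.6v)^2\le(\varepsilon+v)(\varepsilon+2.56v)$ and $v+0.42\theta\ge 0.42(\varepsilon+2.56v)$.

Confirmation within $q$ cards has probability at least $0.9$ in one experiment and at most $\alpha+o(1)$ in the other. By the data-processing inequality, the divergence is at least $0.9\lambda-0.326-o(1)\ge 0.42\lambda-o(1)$. Since $0.42/1.2>1/3$, the result follows.

For $\delta>0$, only the use of Lemma 1 changes. Fix a step of the audit. Let $E$ be an event, determined by the conditioning information so far, on which the next card lies in $T$. Let $\pi$ be the conditional chance that this card is for Alice, and let $n_\pm$ count the unexamined votes in $T$.

For $i\neq j$, the event that $E$ occurs, the next card is $i$, and $j\in T$ is unexamined depends on $x_i$ and $x_j$ only through $Y$. Apply the definition of privacy to that event and sum over $i$ and $j$:

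$$
\mathbb E\big[1_E\,\big(\pi n_--e^\varepsilon(1-\pi)n_+\big)\big]\le N^2\delta=o(N).
$$

Take $E$ to be the event that the expression in parentheses is positive, and repeat with Alice and Bob interchanged. Since $n_\pm$ are of order $N$, the conclusion of Lemma 1 holds up to an error that tends to zero in probability. There are boundedly many steps, each with bounded divergence, so that suffices. ∎

Theorem 2 is the left side of (1). The right side follows from Theorem 1 when $\varepsilon\ge v$. When $\varepsilon<v$, use ballot polling [15]: by Hoeffding's inequality, a sample of $O(\lambda/v^2)$ cards suffices.

### 4.2 A log in the road

Could the logarithms be removed altogether? For fixed-order audits, they cannot. The adversary in Theorem 2 ignores the structure of the export. The next one shapes the error to fit it, at a randomly chosen scale.

**Theorem 3:** There are absolute constants $c>0$ and $r_0$ with the following property. Suppose $r\equiv\min\{1/\varepsilon,\ \varepsilon/v\}\ge r_0$ and the export is $\varepsilon$-private. For all sufficiently large $N$, every fixed-order audit with risk limit $\alpha\le 1/2$ has

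$$
q>\frac{c\sqrt{\ln r}}{\varepsilon v}.
$$

**Proof:** Let $\gamma\equiv10^{-3}$ and $c\equiv\gamma^2/9$. Suppose the workload is at most $q\equiv c\sqrt{\ln r}/(\varepsilon v)$. Let $J$ be the first $\lfloor q\rfloor$ cards in the audit's order. Put

$$
\tau\equiv\frac{\gamma}{q},\qquad \rho\equiv\frac{\gamma}{\varepsilon^2q},\qquad t_0\equiv\frac{\varepsilon^2q}{r^{1/2}},\qquad t_1\equiv\frac{\varepsilon^2q}{r^{1/4}} .
$$

Since $\varepsilon^2q\ge cr$, taking $r_0$ large ensures $\rho\le 1/2$ and $t_0\ge 2$.

*Step 1: Setting some cards aside.* Put each card in a set $Z$ independently with probability $\tau$. These cards will not be altered. Condition on $(Y,Z)$, and let $\nu$ be the conditional distribution of the other votes. From now on, vectors and matrices are indexed by the cards outside $Z$.

Let $\beta_i$ be the mean of $x_i$ under $\nu$ given all the other coordinates. Apply Lemma 1 with $U=Z\cup\{i\}$. Except with probability exponentially small in $N$, we have $|\ln(n_+/n_-)|\le 3v\le\varepsilon$, and hence $|\beta_i|\le\varepsilon$. After discarding a set of $(Y,Z)$ of probability $o(1)$, we may assume

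$$
\sum_i\nu\{|\beta_i|>\varepsilon\}=o(1).
$$

Define $S_i\equiv x_i/(1+\beta_ix_i)$ if $|\beta_i|\le\varepsilon$, and $S_i\equiv0$ otherwise. The matrix

$$
M\equiv\mathbb E_\nu\,(S-x)(S-x)^{\top}
$$

is positive semidefinite, and $M_{ii}\le 2\varepsilon^2$. Given the other coordinates, $S_i$ has mean 0 and $S_ix_i$ has mean 0 or 1. So $\mathbb E_\nu(g^\top S)(g^\top x)\le\|g\|_2^2$ for every vector $g$. Writing $S=x+(S-x)$ and using $ab\le(a^2+b^2)/2$ gives

$$
\mathbb E_\nu(g^\top S)^2\le 2\|g\|_2^2+g^\top Mg. \tag{7}
$$

*Step 2: Altering votes.* Given a vector $f$ with entries in $[-\rho,\rho]$, replace each vote independently, with probability $\rho$, by a fresh vote with mean $-f_i/\rho$. Call the resulting distribution $\nu_f$. Its marginal on $J$ depends only on $f_J$.

The marginals of $\nu$ and $\nu_0$ on $J$ are close. Condition on the set of replaced cards and on the votes outside it. A vote with mean $\beta$ has divergence at most $\beta^2$ from a fair vote. By the chain rule and Jensen's inequality, the total divergence is at most $\rho\sum_{i\in J}\mathbb E_\nu\beta_i^2\le2\gamma$. By Pinsker's inequality, the total variation distance is at most $\sqrt\gamma$.

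Next let $\mu_i$ be the signed measure $\mu_i(x)\equiv\frac12x_i\,\nu(x_{-i})$, where $\nu(x_{-i})$ is the marginal of the other coordinates. It equals $S_i\nu$ where $|\beta_i|\le\varepsilon$. Vote $i$ moves from $x_i$ to $y$ with probability $(1-\rho)1\{y=x_i\}+(\rho-f_iy)/2$. Consequently $\partial\nu_f/\partial f_i$ is the image of $-\mu_i/(1-\rho)$ under the replacement kernel. Markov kernels contract the $L^1$ norm, so integrating from $0$ to any $g$ with entries in $[-\rho,\rho]$, and using (7), gives

$$
d_{\mathrm{TV}}(\nu_0,\nu_g)\le\Big\|\sum_i g_i\mu_i\Big\|_1\le\big(2\|g\|_2^2+g^\top Mg\big)^{1/2}+o(1). \tag{8}
$$

*Step 3: Choosing a scale.* Suppose $J\cap Z=\emptyset$. For $t>0$, let $G\equiv(M+t\,\mathrm{Id})^{-1}$ and $\Phi\equiv(G_{JJ})^{-1}$. The Schur complement formula says that

$$
\|y\|_J^2\equiv\min\{g^\top(M+t\,\mathrm{Id})g:\ g_J=y_J\}=y_J^\top\Phi\,y_J .
$$

In particular, $t\,\mathrm{Id}\preceq\Phi\preceq M_{JJ}+t\,\mathrm{Id}$.

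Let $D\equiv G_{JJ^c}G_{J^cJ}$. Since $dG/dt=-G^2$, we have $d\Phi/dt=\mathrm{Id}+\Phi D\Phi$. Write $G_i$ for column $i$ of $G$. Because $\Phi^2\succeq t\Phi$,

$$
\sum_{i\notin J}\|tG_i\|_J^2=t^2\operatorname{tr}(\Phi D)\le t\operatorname{tr}(\Phi D\Phi)=t\,\frac{d}{dt}\operatorname{tr}(\Phi-t\,\mathrm{Id}).
$$

The last trace lies between $0$ and $\operatorname{tr}M_{JJ}\le2\varepsilon^2q$. Choose $\ln t$ uniformly from $[\ln t_0,\ln t_1]$, an interval of length $\frac14\ln r$. Then, whatever $J$ is,

$$
\mathbb E_t\sum_{i\notin J}\|tG_i\|_J^2\le\frac{8\varepsilon^2q}{\ln r}. \tag{9}
$$

*Step 4: The attack.* Put each card outside $Z$ in a set $T$ independently with probability $\tau$. The variables $\eta_i\equiv3v(1-1\{i\in T\}/\tau)$ are independent, with mean 0 and variance at most $9v^2/\tau$. With $P\equiv\mathrm{Id}-tG$, define

$$
f^\circ\equiv3v\mathbf 1-P\eta=\frac{3v}{\tau}\mathbf 1_T+tG\eta .
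$$

Let $f$ be $f^\circ$ with its entries clipped to $[-\rho,\rho]$, and produce $x'$ as in Step 2. The construction does not use the dice or $J$.

*Step 5: Alice loses.* Since $0\preceq P\preceq\mathrm{Id}$, the variance of $\mathbf 1^\top P\eta$ is $O(N)$. Hence $\sum_if_i^\circ=3v(1-\tau)N+o(N)$ in probability.

Clipping changes that sum by at most $\|f^\circ\|_2^2/\rho$. We have $\operatorname{tr}P^2\le\operatorname{tr}M/t\le2\varepsilon^2N/t$ and $t\rho\ge\gamma/\sqrt r$. Therefore

$$
\frac{\mathbb E\|f^\circ\|_2^2}{\rho\,vN}\le v\varepsilon^2q\Big(\frac9\gamma+\frac{18\sqrt r}{\gamma^2}\Big).
$$

Since $v\varepsilon^2q\le c\sqrt{\ln r}/r$, this is at most $\gamma/2$ when $r_0$ is large. By Markov's inequality, $\sum_if_i\ge2vN$ with probability at least $1-\gamma-o(1)$.

Given $x$, $Z$, and $f$, the total of all $N$ altered votes has mean $vN-\rho\sum_{i\notin Z}x_i-\sum_if_i$ and variance at most $N$. Also $\sum_{i\notin Z}x_i\ge0$ with probability $1-o(1)$. So Alice loses with probability at least $1-\gamma-o(1)$.

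*Step 6: The audit does not notice.* With probability at least $1-2\gamma$, the set $J$ misses $Z\cup T$. Condition on that. Then $f^\circ$ agrees with $tG\eta$ on $J$. Moreover $\eta_i=3v$ on $J$, and the other $\eta_i$ remain independent with mean 0. Note that $\|tG\mathbf 1_J\|_J^2\le t^2\,\mathbf 1_J^\top G\mathbf 1_J\le tq$. With (9), this gives

$$
\mathbb E\|f^\circ\|_J^2\le9v^2t_1q+\frac{9v^2}{\tau}\cdot\frac{8\varepsilon^2q}{\ln r}=\frac{9c^2\ln r}{r^{1/4}}+\frac{72c^2}{\gamma}\le\gamma^3 .
$$

So, except with probability $\gamma$, some $g$ agrees with $f^\circ$ on $J$ and satisfies $g^\top(M+t\,\mathrm{Id})g\le\gamma^2$.

Clip $g$ to get $\bar g$, which agrees with $f$ on $J$. Then $2\|\bar g\|_2^2\le\gamma^2$ and $\|g-\bar g\|_1\le\gamma^2/(t\rho)\le\gamma\sqrt r$. Since $M_{ii}\le 2\varepsilon^2$ and $\varepsilon\le1/r$,

$$
(\bar g^\top M\bar g)^{1/2}\le\gamma+\sqrt2\,\varepsilon\gamma\sqrt r\le2\gamma .
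$$

By (8), the marginals of $\nu_f$ and $\nu_0$ on $J$ are within $3\gamma+o(1)$ in total variation.

Whether the audit confirms within $q$ cards depends only on $Y$, the dice, and the votes in $J$. Adding up the exceptions, it confirms a wrong outcome with probability at least $0.9-7\gamma-\sqrt\gamma-o(1)>1/2$. That contradicts the risk limit. ∎

For example, fix $\alpha$ and let $\varepsilon=v^\kappa$ with $0<\kappa<1$. For small $v$ and large $N$, the best fixed-order workload lies between constant multiples of $\log^{1/2}(1/v)/(\varepsilon v)$ and $\log^3(1/v)/(\varepsilon v)$.

## 5 Discussion

### 5.1 Who must be trusted

The risk limit depends on the paper, the hand counts, and the dice. It does not depend on how the noise was generated. Privacy does require an honest export, since a machine that has read the votes can always leak them. Once the export is published, the audit needs neither the CVRs nor the noise.

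### 5.2 What the audit reveals

Cards that are counted by hand are seen, as in any RLA. The others stay protected. The public record is a function of the export, the dice, and the examined cards. So if two votes are exchanged, both on paper and in the system's reading, any set of records in which neither card is examined changes probability by a factor of at most $e^\varepsilon$.

### 5.3 Loose ends

The constants in Theorem 1 were chosen for a short proof. As they stand, the bound does not beat polling at realistic margins. CLIMB also needs cards that can be retrieved by position, as ballot-level comparison does.

Two mathematical questions remain. The first is the exact power of the logarithm in (1): Theorem 3 covers neither adaptive selection nor fixed $\varepsilon$ as $v\to0$. The second is the best dependence on the number of contests, for which only upper bounds are proved here.

## 6 Conclusions

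An audit can have a workload nearly linear in the inverse margin without published CVRs, exact subtotals, or cryptographic commitments. A single differentially private report of nested subtotals suffices for any fixed set of bounded SHANGRLA assertions, provided tabulation errors are rare relative to the margins. The risk limit holds even if the report is malicious.

For large two-candidate elections and $\varepsilon\le1$, the best possible workload is $\ln(1/\alpha)/(v(v+\varepsilon))$, up to a constant and a squared logarithm. No private export and no sampling strategy can do substantially better.
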